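\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{policy}{Policy}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\UTV}{\mathrm{UTV}}

\title{Non-Rectangular Average-Reward Robust MDPs:\\
Uniformly Bounded Transient Values for Generic Rewards}
\author{Claude}
\date{Autonomous unpublished manuscript}

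\begin{document}
\maketitle

\begin{abstract}
We consider average-reward robust Markov decision processes in which an adversary fixes one kernel from a compact, weakly communicating set that need be neither rectangular nor convex. Wang and Si bounded the transient value of this model by a constant, in the limit where the horizon grows and the kernel stays fixed. If the kernel may depend on the horizon $T$, their hypotheses still allow a loss of order $\sqrt T$. We prove that such losses are exceptional. For every ambiguity set definable in an o-minimal structure, which includes ellipsoids, likelihood regions and logistic factor models, and for every reward outside a closed set of lower dimension, the $T$-step robust value is within a constant of $T$ times the robust average reward. No uniqueness or identifiability of the worst-case kernel is needed. If the set is unichain or has fixed support, one policy attains this bound for all kernels and all horizons. The policy is built from the gradient of the robust average reward with respect to the reward, corrected by exact sampling. Examples show that the exceptional rewards, definability, and (in general) knowledge of the horizon cannot be dispensed with.
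\end{abstract}

\section{Introduction}

In a robust Markov decision process (MDP), a controller selects a policy and an adversary then selects a transition kernel $p$ from an ambiguity set $\cP$. Sets that come from data, such as joint confidence regions and factor models, couple the rows of the kernel, and the robust Bellman equation does not apply to them. Wang and Si \cite{WS26} showed that the long-run problem nevertheless has a simple answer. Under weak communication the robust average reward is $\alpha^*=\inf_{p\in\cP}\alpha_p$, where $\alpha_p$ is the classical optimal gain, and online reinforcement learning (RL) attains it.

They then asked whether the cumulative reward can be kept within a constant of $T\alpha^*$ over finite horizons. Write $W_T(\pi,p)$ for the expected reward of the first $T$ steps minus $T\alpha^*$. Assuming a unique worst-case kernel and either identifiability or irreducibility, they constructed a policy whose \emph{transient value} $\inf_p\liminf_T W_T(\pi,p)$ is finite. Here the limit precedes the infimum, so the time at which the bound takes effect depends on the unknown kernel. A robust guarantee at horizon $T$ requires a bound on $\inf_p W_T(\pi,p)$ itself. Two examples show what is at stake.

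\textbf{Example 1:} (a near tie). Two actions have mean rewards $(t^2,-t)$ or $(-t,t^2)$, where $t\ge0$ is small and unknown. The worst case $t=0$ is unique. An adversary who takes $t$ of order $T^{-1/2}$ hides the better action for the whole horizon, and every policy loses order $\sqrt T$. An arbitrarily small bonus for one action destroys this example.

\textbf{Example 2:} (a tie that persists). The means are $(t-t^2,-t-t^2)$ with $|t|\le1/2$. A small bonus now only moves the crossing point. An even mixture of the actions cancels the first-order loss but still loses $t^2$ per step. However, suppose the controller takes a \emph{bounded} number of samples and then commits to the first action with probability close to $\frac12+t$. For small $t$ this earns about $2t^2-t^2\ge0$ per step, although the controller never finds out which action is better.

We show that the first example is exceptional and that the mechanism of the second is general. For any definable ambiguity set and almost any reward,
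\[
\sup_\pi\inf_{p\in\cP}W_T(\pi,p)=O(1).
\]
Thus the minimax identity of \cite{WS26} generically holds for \emph{total} rewards up to an additive constant. In the worst case, being told the kernel is worth only a bounded amount, however long the horizon.

\subsection{Review of Relevant Literature}

\textbf{Robust MDPs:} For rectangular sets \cite{Iye05,WKR13}, a solution of the constant-gain robust Bellman equation \cite{WS25} bounds $W_T$ from below by telescoping. Wang and Atia \cite{WA26} treat multichain rectangular models. Definable ambiguity sets were used by Grand-Cl\'ement, Petrik and Vieille \cite{GPV23} to study Blackwell optimality under rectangularity. Without rectangularity, the closest result is \cite[Theorem 3]{WS26}, described above. The best published bound we know that is uniform over a general weakly communicating set is $-\widetilde O(\sqrt T)$, which follows from regret bounds such as \cite{ZX23}.

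\textbf{Bounded regret against a known level:} Regret can be bounded when the optimal value or a satisficing level is known, both in bandits \cite{BPR13,FMZ24} and in MDPs \cite{HO25}. These bounds depend on the instance and blow up as its gaps close. In an ambiguity set the gaps typically do close, at the worst-case kernel. Our last reduction, which drops a policy once it falls behind a line, is in the spirit of this literature.

\textbf{Genericity and exact sampling:} Perturbing an objective to single out one optimal invariant measure is an idea of Ma\~n\'e \cite{Man96}. Drusvyatskiy, Ioffe and Lewis \cite{DIL16} prove generic quadratic growth and strict complementarity in semi-algebraic minimization. Lemma~\ref{lem:growth} is a min--max analogue. Exact sampling from an unknown Markov chain goes back to \cite{AGT92,LW95,PW98}, and our acceptance step is a Bernoulli race in the sense of \cite{DHKN17}.

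\subsection{Contributions and Organization}

Theorem~\ref{thm:main} in Section~\ref{sec:model} is the main result. Section~\ref{sec:regular} shows that for generic rewards the gradient of $\alpha^*$ is an occupation measure that is optimal for all worst-case kernels at once.

Section~\ref{sec:local} builds a policy for kernels near the worst case. There are two obstacles. The first is the second-order loss in Example 2, which we remove by exact sampling. The second is specific to weak communication. The optimal occupation measure may have several recurrent classes, and nearby kernels may connect them by arbitrarily rare transitions. A scaling symmetry of $\alpha^*$ shows that each such transition generically leaves the controller a surplus (Lemma~\ref{lem:key}), and this surplus pays for learning how to respond.

Section~\ref{sec:global} extends the guarantee to all of $\cP$. Section~\ref{sec:sharp} gives the counterexamples.

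\section{The Robust Control Problem and Uniform Transient Values}\label{sec:model}

We use the model of \cite{WS26}, with randomized actions allowed. The state and action spaces $S,A$ are finite, $r\in\R^{S\times A}$ is a known reward, and $\cP$ is a nonempty set of kernels $p(s'|s,a)$. Policies are history-dependent. We describe them using private randomization. Conditioning on the observed history turns such a description into ordinary decision rules, which do not depend on $p$ because the transition probabilities cancel. We write $pv(s,a)=\sum_{s'}p(s'|s,a)v(s')$.

A kernel is \emph{weakly communicating} if there is a set $C_p\subseteq S$ whose states are accessible from one another under suitable stationary policies, and all other states are transient under every stationary policy.

\begin{assumption}\label{as:wc}
The set $\cP$ is compact, and each of its kernels is weakly communicating.
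\end{assumption}

We call $\cP$ \emph{unichain} if every deterministic stationary policy has a single closed communicating class under every $p\in\cP$. It has \emph{fixed support} if all its kernels have the same zero entries.

\subsection{Facts about Classical Average-Reward MDPs}

Let $K(p)$ be the polytope of probability vectors $\nu$ on $S\times A$ such that $\sum_a\nu(s',a)=\sum_{s,a}\nu(s,a)p(s'|s,a)$ for all $s'$. The optimal gain is $\alpha_p(r)=\max_{\nu\in K(p)}\nu\cdot r$, and the Bellman equation
\begin{equation}\label{eq:bellman}
\alpha_p+v_p(s)=\max_a\{r(s,a)+pv_p(s,a)\}
\end{equation}
has a solution \cite[Chs.~8--9]{Put14}. It is shown in \cite[Appendix A.1]{WS26} that $\alpha_p$ is continuous on $\cP$ and that the span of $v_p$ is locally bounded in $p$, uniformly over bounded rewards. By compactness there is $H<\infty$ such that we can take $0\le v_p\le H$ whenever $p\in\cP$ and $\|r\|_\infty\le1$. For such $r$, every policy and every bounded stopping time $\theta$ satisfy
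\begin{equation}\label{eq:upper}
E\sum_{t<\theta}r(X_t,A_t)\le H+\alpha_pE\theta .
\end{equation}
Let $\alpha^*(r)=\min_{p\in\cP}\alpha_p(r)$, and let $\cP^*(r)$ be the compact set of minimizers. We omit $r$ when it is fixed.

\subsection{The Main Result}

\begin{definition}[Uniform Transient Value]
For an initial distribution $\mu$, let
\[
W_T(\mu,\pi,p)=E_\mu^{\pi,p}\sum_{t=0}^{T-1}[r(X_t,A_t)-\alpha^*],
\qquad
\UTV_T(\mu)=\sup_\pi\inf_{p\in\cP}W_T(\mu,\pi,p).
\]
\end{definition}

We call $\cP$ \emph{definable} if it is definable in an o-minimal expansion of the real field \cite{vdD98}. By Wilkie's theorem \cite{Wil96}, this includes every set described by a first-order formula in polynomials, $\exp$ and $\log$. Examples are polytopes, ellipsoids, likelihood-ratio regions, and images of these under polynomial or softmax maps.

\begin{theorem}\label{thm:main}
Suppose Assumption~\ref{as:wc} holds and $\cP$ is definable. There is a closed set $N\subset\R^{S\times A}$ of dimension less than $|S||A|$, and hence of measure zero, such that each $r\notin N$ admits a constant $C<\infty$ with the following properties.
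\begin{enumerate}
\item[(a)] For all $\mu$ and $T$,
\[
-C\le\UTV_T(\mu)\le\inf_{p\in\cP}\sup_\pi W_T(\mu,\pi,p)\le C .
\]
\item[(b)] If $\cP$ is unichain or has fixed support, there is a single policy $\pi^*$ with $W_T(\mu,\pi^*,p)\ge-C$ for all $\mu$, all $p\in\cP$ and all $T$.
\end{enumerate}
\end{theorem}

\begin{remark}
The expected $\gamma$-discounted sum of $r-\alpha^*$ equals $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}W_T$. So the policy in (b) is also within a constant of optimal in the unnormalized discounted robust problem, for all $\gamma<1$ at once. The constant $C$ depends on $(\cP,r)$. We make no claim about its size, and our construction gives a bound that is at least exponential in $|S|$.
\end{remark}

\section{Regular Rewards and Their Occupation Measures}\label{sec:regular}

The function $\alpha^*$ is nondecreasing in $r$, and $\alpha^*(ar+b)=a\alpha^*(r)+b$ for scalars $a>0$ and $b$. Its gradient, where it exists, is therefore a probability vector on $S\times A$.

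Given $Y\subseteq S\times A$, let $U$ be the set of states that occur in $Y$. Given a partition $\cU=\{U_1,\dots,U_J\}$ of $U$, let $Y_j=Y\cap(U_j\times A)$. A kernel $p$ \emph{respects} $(Y,\cU)$ if $p(U_j|s,a)=1$ for all $j$ and all $(s,a)\in Y_j$.

\begin{definition}[Regular Reward]\label{def:regular}
The reward $r$ is \emph{regular} if, as $r'$ ranges over some neighborhood of $r$,
\begin{enumerate}
\item[(i)] $\alpha^*$ is twice continuously differentiable;
\item[(ii)] the support $Y$ of $\nabla\alpha^*(r')$ does not depend on $r'$;
\item[(iii)] for each $\cU$, whether some $p\in\cP^*(r')$ respects $(Y,\cU)$ does not depend on $r'$.
\end{enumerate}
\end{definition}

Theorem~\ref{thm:main} is the combination of the next two statements. Only the first uses definability.

\begin{proposition}\label{prop:generic}
If $\cP$ is definable, the non-regular rewards form a closed set of dimension less than $|S||A|$.
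\end{proposition}

\begin{proof}
Regularity is an open condition. The function $\alpha^*(r)=\min_p\max_{\nu\in K(p)}\nu\cdot r$ is definable. A definable function is $C^2$ outside a closed definable set of lower dimension, and the boundary of a definable subset of $\R^{S\times A}$ has lower dimension \cite[Chs.~4 and 7]{vdD98}. Conditions (ii) and (iii) fail only on the boundaries of finitely many definable sets.
\end{proof}

\begin{theorem}\label{thm:regular}
Under Assumption~\ref{as:wc}, conclusions (a) and (b) of Theorem~\ref{thm:main} hold at every regular reward.
\end{theorem}

Until the end of Section~\ref{sec:global}, fix a regular $r$. Regularity is preserved by $r\mapsto ar+b$, so we normalize
\[
\alpha^*(r)=0,\qquad\|r\|_\infty\le1/2 .
\]
Let $\nu^*=\nabla\alpha^*(r)$, let $Y$ be its support, and let $\Delta^*(a|s)\propto\nu^*(s,a)$ be the associated decision rule on $U$. By (ii), $\alpha^*$ does not depend on the coordinates outside $Y$ in a cube around $r$.

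\begin{lemma}[Growth]\label{lem:growth}
There are $\rho,c_0>0$ such that, whenever $\|r'-r\|_\infty\le\rho$ and $p\in\cP$, some $\nu\in K(p)$ satisfies
\[
\nu\cdot r'\ge\alpha^*(r')+c_0\|(\nu-\nabla\alpha^*(r'))\1_Y\|_2^2+c_0\,\nu(Y^c).
\]
\end{lemma}

\begin{proof}
Choose $\rho$ so that the closed cube of radius $2\rho$ around $r$ lies in the neighborhood of Definition~\ref{def:regular}, and write $\nu'=\nabla\alpha^*(r')$. By Taylor's theorem there is $\Lambda\ge1/\rho$, independent of $r'$, such that for $\|h\|_\infty\le\rho$,
\[
\max_{\nu\in K(p)}\nu\cdot(r'+h)\ge\alpha^*(r'+h)=\alpha^*(r'+h\1_Y)\ge\alpha^*(r')+\nu'\cdot h-\Lambda\|h\1_Y\|_2^2 .
\]
The function $\nu\cdot r'+(\nu-\nu')\cdot h+\Lambda\|h\1_Y\|_2^2$ is affine in $\nu$ and convex in $h$. By the minimax theorem, one $\nu\in K(p)$ makes it at least $\alpha^*(r')$ for all such $h$. Take $h=-(\nu-\nu')/(2\Lambda)$ on $Y$ and $h=-\rho$ off $Y$.
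\end{proof}

For $r'=r$ and $p\in\cP^*$, the lemma forces $\nu=\nu^*$. Hence $\nu^*$ is an optimal occupation measure for \emph{every} worst-case kernel. In particular $U$ is the support of a stationary law of the chain induced by $(\Delta^*,p)$. It therefore splits into closed communicating classes, and we denote this partition by $\cU(p)$.

\begin{lemma}[Scaling]\label{lem:scaling}
Let $\cU=\cU(p_0)$ with $p_0\in\cP^*$, and fix a class $U_k$. Let $\Gamma_\tau$ be the linear map that multiplies the coordinates in $Y_k$ by $1+\tau$ and fixes the others. For small $|\tau|$, we have $\alpha^*(\Gamma_\tau r)=0$, and $\nabla\alpha^*(\Gamma_\tau r)$ is a positive multiple of $\Gamma_\tau^{-1}\nu^*$.
\end{lemma}

\begin{proof}
Let $r'$ be close to $r$ with $\alpha^*(r')\le0$. By (iii), some $p\in\cP^*(r')$ respects $(Y,\cU)$. By \eqref{eq:bellman} there is $0\le v\le H$ with $r'+pv-v\le0$. Put $v'=v+\tau v\1_{U_k}$. Then $\Gamma_\tau r'+pv'-v'$ is at most $0$ on $Y$, because $p$ respects $(Y,\cU)$, and at most $H|\tau|$ off $Y$. Since $\nu\cdot(pv'-v')=0$ for $\nu\in K(p)$,
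\[
\alpha^*(\Gamma_\tau r')=\alpha^*(\Gamma_\tau r'-H|\tau|\1_{Y^c})\le\alpha_p(\Gamma_\tau r'-H|\tau|\1_{Y^c})\le0 .
\]
The same argument applies to $\Gamma_\tau^{-1}=\Gamma_{-\tau/(1+\tau)}$. So $\alpha^*\circ\Gamma_\tau$ and $\alpha^*$ are nonpositive on the same set near $r$. Both are $C^1$ with nonzero gradient, and $\alpha^*(r)=0$. Hence both vanish at $r$, and their gradients there are positively proportional.
\end{proof}

\section{A Policy for Kernels Near the Worst Case}\label{sec:local}

Fix a nonempty compact set $\cK\subseteq\cP^*$ on which $\cU(p)$ equals a single partition $\cU$. In this section $p\in\cP$ ranges over a small neighborhood of $\cK$. The letters $c,C$ denote positive constants that do not depend on $p$, the horizon or the initial state. We write $o(1)$ for quantities that tend to zero as the distance from $p$ to $\cK$ does.

\subsection{Leaks, Transfers and Stations}

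Let $\lambda_j=\nu^*(Y_j)$, and choose an \emph{anchor} $x_j\in U_j$ in each class. A step from $(s,a)\in Y_j$ \emph{leaks} if it lands outside $U_j$. Let $\eps=\eps(p)$ be the largest leak probability over $Y$. The \emph{folded kernel} $\bar p$ on $Y$ redirects every leak from $Y_j$ to $x_j$.

A \emph{transfer} to $x\in U$ plays uniformly random actions until the state is $x$. It takes no time if the state is already $x$.

A \emph{station} is one of the following chains on $U_j$ under $\bar p$. Station $j$ uses $\Delta^*$. For $y=(s,a)\in Y_j$, station $y$ uses $\Delta^*$ except that it plays $a$ at $s$.

Suppose $p\in\cK$. Then $\eps=0$ and station $j$ is irreducible. In station $(s,a)$, the state $s$ is accessible from all of $U_j$. Also $U\subseteq C_p$, so transfers terminate. Each of these facts says that some $|S|$-step hitting probabilities are positive. By compactness, those probabilities are bounded below near $\cK$. The corresponding hitting times therefore have uniformly geometric tails, and the Poisson equation of a station with data $F$ has a solution bounded by $C\|F\|_\infty$. Choose $D$ so that every transfer has expected duration at most $D/J$.

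Let $\nu_i$ be the stationary state--action law of station $i$, and put
\[
g_i=\nu_i\cdot r,\qquad\nu^0=\sum_j\lambda_j\nu_j,\qquad g=\sum_j\lambda_jg_j .
\]
On each $U_j$, let $u$ solve the Poisson equation of station $j$ for the reward $r$, with $u(x_j)=0$. Set $u=0$ off $U$. Define
\[
d=r+\bar pu-u\ \text{ on }Y,\qquad\delta=\|d\|_\infty,\qquad\sigma=\|d-g\|_\infty .
\]
Then
\begin{equation}\label{eq:d}
\sum_a\Delta^*(a|s)d(s,a)=g_j\quad(s\in U_j),\qquad\nu_i\cdot d=g_i,\qquad\nu^*\cdot d=g .
\end{equation}
For $p\in\cK$, the measure $\nu^*$ is stationary, so $\nu^0=\nu^*$. It is also optimal, so every pair in $Y$ attains the maximum in \eqref{eq:bellman}. Hence $u=v_p-v_p(x_j)$ on $U_j$, and $d=0$. By continuity, $\eps$, $\delta$, $\sigma$, $|g|$ and $\|\nu^0-\nu^*\|_1$ are all $o(1)$.

\begin{proposition}\label{prop:local}
There are a neighborhood $\cN$ of $\cK$ in $\cP$ and constants $c,C>0$ with the following properties.
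\begin{enumerate}
\item[(a)] For each $T$, some policy satisfies $W_T(\mu,\pi,p)\ge c(\eps+\sigma^2)T-C$ for all $\mu$ and all $p\in\cN$.
\item[(b)] If $J=1$, or if $\eps=0$ on all of $\cP$, one policy satisfies $W_T(\mu,\pi,p)\ge-C$ for all $T$, $\mu$ and $p\in\cN$.
\end{enumerate}
\end{proposition}

The proof occupies the rest of this section. For a station $i$ on $U_j$ and $z\notin U_j$, let $f_i(z)=\sum_{s,a}\nu_i(s,a)p(z|s,a)$ be the rate of leaks to $z$. The following estimate is proved in Appendix~\ref{app:marks}.

\begin{lemma}\label{lem:marks}
Run station $i$ for $t$ steps from any state. The expected total reward is within $C$ of $tg_i$. Attach to each leak to $z$ a fresh random mark with mean $b(z)$ and second moment at most $L^2$. Then the sum $\Sigma$ of the marks satisfies
\[
E\Big|\Sigma-t\sum_zf_i(z)b(z)\Big|\le CL(1+\sqrt{\eps t}).
\]
\end{lemma}

\subsection{Selecting a Station by Exact Sampling}

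We want to pick a station at random, with a slight preference for higher gain. A fixed error in the selection probabilities could cost order $\sigma$ per step, whereas the benefit is of order $\sigma^2$. We therefore sample exactly.

\begin{lemma}[Selection]\label{lem:select}
There is $c_2>0$ with the following property. For each integer $n\ge1$ there is a procedure, not depending on $p$, that outputs an element $y\in Y$. From any point of its execution, its expected remaining duration is at most a constant $C_n$. If $n\delta\le1/2$, then
\[
Eg_y\ge g+c_2n\sigma^2,\qquad\|E\nu_y-\nu^0\|_1\le Cn\delta .
\]
\end{lemma}

\begin{proof}
An \emph{attempt} for a station $i$ on $U_j$ proceeds as follows. Choose a root uniformly in $U_j$. For each $x\in U_j$, transfer to $x$, play an action $a_x$ drawn from the station's rule, and record the folded successor $x^+$. The attempt \emph{succeeds} if the arrows $x\to x^+$ from the non-root states form a tree directed toward the root.

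By the Markov chain tree theorem \cite{AT89}, the total weight of the trees directed toward $x$ is proportional to the stationary probability of $x$. Success does not involve the action at the root. So, given success, the root and its action have law $\nu_i$. The success probability $q_i$ is continuous in $p$ and positive on $\cK$, and thus $q_i\ge c$.

The procedure repeats the following two steps until it accepts.
\begin{enumerate}
\item Draw $j$ from $\lambda$ and $s$ uniformly from $U_j$. Make attempts for station $j$ until one succeeds, and let $y=(s,a_s)$ in that attempt.
\item Obtain $n$ successful attempts for station $y$, with root rewards $r_1,\dots,r_n$. Accept $y$ with probability $\prod_{l\le n}\frac{1+r_l}{2}$, which is at least $4^{-n}$.
\end{enumerate}
The bound on the duration is immediate. Conditionally on $a_s=a$, an attempt for station $j$ is an attempt for station $(s,a)$. Hence step 1 produces $y=(s,a)$ with probability
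\[
\beta_y=\frac{\lambda_j}{|U_j|}\,\frac{\Delta^*(a|s)\,q_y}{q_j}\ge c,
\qquad\text{and}\qquad
\nu_j=\sum_a\frac{\Delta^*(a|s)\,q_{(s,a)}}{q_j}\,\nu_{(s,a)} .
\]
In particular $\sum_y\beta_y\nu_y=\nu^0$. The output has law proportional to $\beta_y(1+g_y)^n$.

We have $|g_y|\le\delta$. On $[-\delta,\delta]$, the function $x\mapsto(1+x)^n$ takes values in $[1/2,2]$ and has derivative in $[n/2,2n]$. This gives the bound on $E\nu_y$, and also
\[
Eg_y-g=\frac{\mathrm{Cov}_\beta\big((1+g_y)^n,g_y\big)}{E_\beta(1+g_y)^n}\ge\frac n4\mathrm{Var}_\beta(g_y)\ge cn\max_y|g_y-g|^2 .
\]
Each $g_j$ is an average of the $g_y$. Moreover \eqref{eq:d} gives $g_y-g_j=\nu_y(y)\,(d(y)-g_j)$ for $y=(s,a)\in Y_j$, and $\nu_y(y)\ge c$ because the return time to $s$ has bounded mean. Hence $\sigma\le C\max_y|g_y-g|$.
\end{proof}

\subsection{The Surplus from Leaks}

Undoing every leak by a transfer can cost order $\eps$ per step, which is too much. The controller must instead let leaks carry it between classes, while keeping the proportions $\lambda$.

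Fix an integer $B$, to be chosen below. A \emph{route} is a deterministic history-dependent strategy that acts for at most $B$ steps, then chooses an anchor and transfers to it. The set $\cR$ of routes is finite. For a route $\omega$ started at $z$, let $R(z,\omega)$ be its expected total reward and $Q_k(z,\omega)$ its probability of ending at $x_k$.

A \emph{plan} $\xi$ specifies a distribution $\xi(\omega|j,z)$ over routes for each leak type $(j,z)$, $z\notin U_j$. Its value is
\begin{equation}\label{eq:Phi}
\Phi(\xi)=\sum_{j,z,\omega}\lambda_jf_j(z)\xi(\omega|j,z)R(z,\omega)
-D\sum_k\Big|\sum_{j,z,\omega}\lambda_jf_j(z)\xi(\omega|j,z)\big(Q_k(z,\omega)-\1\{k=j\}\big)\Big| .
\end{equation}
The second term charges for any mismatch between arrivals at a class and leaks from it. Let $\Phi^*=\max_\xi\Phi(\xi)$.

\begin{lemma}[Surplus]\label{lem:key}
There are $B$ and $c_1,C_1>0$ such that $g+\Phi^*\ge c_1\eps-C_1\sigma^2$ for all $p\in\cP$ near $\cK$.
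\end{lemma}

\begin{proof}
In this proof, $c$ and $C$ do not depend on $B$ or on the small number $\tau>0$ introduced below. We take $p$ close enough to $\cK$ that $B\alpha_p\le1$.

\emph{Step 1: a potential.} By the minimax theorem there is $w\in[-D,D]^J$ with
\[
\Phi^*=\sum_{j,z}\lambda_jf_j(z)\,[V^B(z)-w_j].
\]
Here $V^b(z)$ is the maximum of $R(z,\omega)+\sum_kQ_k(z,\omega)w_k$ over routes that act for at most $b$ steps before their transfer. These functions are nondecreasing in $b$, and they satisfy
\[
|V^0|\le2D,\qquad V^0(x_j)\ge w_j,\qquad V^{b+1}\ge r+pV^b .
\]
By \eqref{eq:upper}, $V^B\le H+1+2D$. So $V=B^{-1}\sum_{b<B}V^b$ satisfies
\begin{equation}\label{eq:V}
|V|\le C,\qquad r+pV-V\le C/B,\qquad\Phi^*\ge\sum_{j,z}\lambda_jf_j(z)\,[V(z)-V(x_j)] .
\end{equation}

Let $\gamma=1/B+\eps+\delta$. On $Y$ we have $\bar p(V-u)-(V-u)\le C\gamma$. Optional stopping at the hitting times of station $j$ shows that $V-u$ varies by at most $C\gamma$ on $U_j$. Define $\widetilde V=u+V(x_j)$ on each $U_j$ and $\widetilde V=V$ off $U$. Then $\|\widetilde V-V\|_\infty\le C\gamma$. Since $u(x_j)=0$, on $Y_j$ we have
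\[
r+p\widetilde V-\widetilde V=d+\psi,\qquad\psi(s,a):=\sum_{z\notin U_j}p(z|s,a)\,[\widetilde V(z)-V(x_j)] .
\]
Here $|\psi|\le C\eps$. By \eqref{eq:V} and $\|\nu^0-\nu^*\|_1=o(1)$,
\begin{equation}\label{eq:psi}
\nu^*\cdot\psi\le\Phi^*+(C\gamma+o(1))\eps .
\end{equation}

\emph{Step 2: two rescaled rewards.} Choose the class $k$ with the largest outflow
\[
O=\sum_{(s,a)\in Y_k}\nu^*(s,a)\,p(U_k^c|s,a),
\]
so that $O\ge c\eps$. Apply Lemma~\ref{lem:scaling} to this class, and put $r^\pm=\Gamma_{\pm\tau}r$. Then $\alpha^*(r^\pm)=0$ and $\Gamma_{\pm\tau}^{-1}\nu^*=\zeta_\pm\nabla\alpha^*(r^\pm)$ with $\zeta_\pm\in[1/2,2]$. Lemma~\ref{lem:growth} provides $\nu^\pm\in K(p)$ with
\begin{equation}\label{eq:pm}
\nu^\pm\cdot r^\pm\ge c_0(\vartheta_\pm^2+m_\pm),
\end{equation}
where $\vartheta_\pm=\|(\nu^\pm-\nabla\alpha^*(r^\pm))\1_Y\|_2$ and $m_\pm=\nu^\pm(Y^c)$. Write $\vartheta=\vartheta_++\vartheta_-$ and $m=m_++m_-$.

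The leaks cannot be balanced for both signs. Indeed, let $I=\sum_{(s,a)\in Y\setminus Y_k}\nu^*(s,a)p(U_k|s,a)$. Under $\nu^\pm$ the flows into and out of $U_k$ are equal, and pairs outside $Y$ contribute at most $m_\pm$ to their difference. Hence
\[
\Big|\frac{O}{1\pm\tau}-I\Big|\le2m_\pm+C\eps\vartheta_\pm .
\]
Comparing the two signs gives
\begin{equation}\label{eq:m}
m\ge c\tau\eps-C\eps\vartheta .
\end{equation}

\emph{Step 3: comparison.} Let $V^\pm=\widetilde V\pm\tau u\1_{U_k}$ and $b^\pm=r^\pm+pV^\pm-V^\pm$. By stationarity, $\nu^\pm\cdot r^\pm=\nu^\pm\cdot b^\pm$. Step 1 gives
\[
b^\pm\le C(\gamma+\tau)\ \text{ off }Y,\qquad
b^\pm=(1\pm\tau)d+\psi\ \text{ on }Y_k,\qquad
b^\pm=d+\psi\pm\tau\chi\ \text{ on }Y\setminus Y_k,
\]
where $\chi=p(u\1_{U_k})$ on $Y\setminus Y_k$ and $\chi=0$ on $Y_k$. Note that $|\chi|\le C\eps$. On $Y$, replace $\zeta_\pm\nu^\pm$ by $\Gamma_{\pm\tau}^{-1}\nu^*$ and use $\nu^*\cdot d=g$. This yields
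\[
\zeta_\pm\,\nu^\pm\cdot r^\pm\le g+(\Gamma_{\pm\tau}^{-1}\nu^*)\cdot\psi\pm\tau\,\nu^*\cdot\chi+C(\delta+\eps)\vartheta_\pm+C(\gamma+\tau)m_\pm .
\]
Average over the two signs. The terms of order $\tau\eps$ cancel, so \eqref{eq:psi} and \eqref{eq:pm} give
\[
c(\vartheta^2+m)\le g+\Phi^*+(C\tau^2+C\gamma+o(1))\eps+C(\delta+\eps)\vartheta+C(\gamma+\tau)m .
\]
For small $\gamma$ and $\tau$, the last term is at most $cm/2$. Insert \eqref{eq:m} and minimize over $\vartheta$ to obtain
\[
g+\Phi^*\ge(c\tau-C\tau^2-C\gamma-o(1))\eps-C(\delta+\eps)^2 .
\]

Fix $\tau$ small, then $B$ large, and then shrink the neighborhood, so that the coefficient of $\eps$ is at least some $3c_1>0$. With $B$ fixed, $\Phi^*=O(\eps)$. Put $x=g+\Phi^*$, which is $o(1)$. Since $\delta\le\sigma+|x|+|\Phi^*|$, shrinking the neighborhood again gives $x+|x|/2\ge2c_1\eps-C\sigma^2$. The claim follows for either sign of $x$.
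\end{proof}

From now on $B$ is fixed and constants may depend on it. In particular $|\Phi(\xi)|\le C\eps$ for every plan.

A \emph{pass} of length $t$ with plan $\xi$ is defined as follows. Give the classes integer quotas $t_j$ with $\sum_jt_j=t$ and $|t_j-\lambda_jt|\le1$, and transfer to the anchor of a class with positive quota. In class $j$, follow $\Delta^*$ and spend one unit of its quota per step. After a leak to $z$, draw a route from $\xi(\cdot|j,z)$, follow it, and continue in the class where it ends. Whenever the current class has no quota left, transfer to the anchor of a class that has some. Stop if there is none. The next lemma is proved in Appendix~\ref{app:pass}.

\begin{lemma}[Passes]\label{lem:pass}
The expected total reward of a pass, including its routes and transfers, is at least
\[
t\,(g+\Phi(\xi))-C(1+\sqrt{\eps t}).
\]
From a pass of length $t\ge1$ with the uniform plan, one can compute, without knowing $p$, a plan $\hat\xi$ such that $E\Phi(\hat\xi)\ge\Phi^*-C(1+\sqrt{\eps t})/t$.
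\end{lemma}

\subsection{Construction of the Policy and Transient Value Analysis}

\begin{policy}\label{pol:local}
The parameters are an integer $n$, a number $\kappa\in(0,1/4]$, and the horizon $T\ge1/\kappa$. Let $T_1=\lfloor\kappa T\rfloor$.
\begin{enumerate}
\item Select $y$ by Lemma~\ref{lem:select}.
\item Run station $y$ for $T_1$ steps, transferring to the anchor of its class at the start and after each leak.
\item Make a pass of length $T_1$ with the uniform plan, and compute $\hat\xi$.
\item Make a pass of length $T-2T_1$ with the plan $\hat\xi$.
\end{enumerate}
\end{policy}

This schedule contains exactly $T$ station steps. Its other steps, spent on selection, routes and transfers, are called \emph{overhead}. Only the first $T$ steps of the schedule count toward $W_T$.

\begin{proof}[Proof of Proposition~\ref{prop:local}]
(a) Horizons below $1/\kappa$ only affect the constant. Let $\Xi$ be the total reward of the whole schedule. When $n\delta\le1/2$, Lemmas~\ref{lem:marks}, \ref{lem:select} and \ref{lem:pass} give
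\begin{align*}
E\Xi&\ge T_1(g+c_2n\sigma^2-C\eps)+T_1(g-C\eps)+(T-2T_1)(g+\Phi^*)-C'(1+\sqrt{\eps T})\\
&\ge(c_1-C\kappa)\eps T+(c_2n\kappa/2-C_1)\sigma^2T-C'(1+\sqrt{\eps T}).
\end{align*}
The second line uses Lemma~\ref{lem:key}. Here $C'$ may depend on $n$ and $\kappa$, while $C$ does not. Choose $\kappa$ with $C\kappa\le c_1/2$, and then $n$ with $c_2n\kappa/2\ge C_1+1$.

It remains to remove the part of the schedule after time $T$. Let $Z$ be the number of overhead steps before time $T$. The expected number of leaks at station steps is at most $\eps T$. Each causes at most one route and one further transfer, and there are at most $2J+3$ other transfers after the selection. Hence $EZ\le C'(1+\eps T)$.

At time $T$ exactly $Z$ station steps remain, and they form at most $2J+1$ stretches of folded chains. Condition on everything up to time $T$. By telescoping $u$, the remaining station steps have expected reward at most $\delta Z+C$. The remaining overhead has expected duration at most $C'+C\eps Z$. Therefore
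\[
W_T\ge E\Xi-C'-(\delta+C\eps)EZ\ge(c_1/2-o(1))\eps T+\sigma^2T-C'(1+\sqrt{\eps T}).
\]
On a small enough neighborhood, this proves (a).

(b) Select $y$ by Lemma~\ref{lem:select} with $c_2n\ge C_1$, transfer to the anchor of its class, and run station $y$ forever. If $\eps$ vanishes on $\cP$, no leak occurs and $\Phi^*=0$. Let $\Xi$ be the reward through the $T$th station step. Then $E\Xi\ge T(g+c_2n\sigma^2)-C'\ge-C'$.

Now let $J=1$. Every route ends at $x_1$, so $\Phi^*=\sum_zf_1(z)R^*(z)$ with $R^*(z)=\max_\omega R(z,\omega)$. For each $z$, use the first $M|\cR|$ leaks to $z$ to try every route $M$ times, and afterwards use the route with the best average. Its expected reward is at least $R^*(z)-C/\sqrt M$. The outcomes of the routes from $z$ can be sampled in advance, independently of the folded chain.

Let $\Xi$ now include the route, if any, that follows the $T$th station step. Lemma~\ref{lem:select} gives $|Ef_y(z)-f_1(z)|\le Cn\delta\eps$. By Lemmas~\ref{lem:marks} and \ref{lem:key},
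\[
E\Xi\ge\big(c_1-Cn\delta-C/\sqrt M\big)\eps T-C'(1+\sqrt{\eps T}),
\]
where $C'$ depends on $n$ and $M$. Fix $M$ with $C/\sqrt M\le c_1/2$. In both cases, removing the steps after time $T$ as in (a) completes the proof.
\end{proof}

\section{Extension to the Whole Ambiguity Set}\label{sec:global}

Let $\cP_\eta=\{p\in\cP:\alpha_p\le\eta\}$. By compactness and continuity, $\cP_\eta$ lies in any given neighborhood of $\cP^*$ once $\eta$ is small.

\begin{proposition}\label{prop:near}
There are $\eta\in(0,1)$ and $C$ such that, for each $T$, some policy has $W_T\ge-C$ for all $\mu$ and all $p\in\cP_\eta$. If $\cP$ is unichain or has fixed support, the policy can be chosen independently of $T$.
\end{proposition}

\begin{proof}
If $\cP$ is unichain, then $\cU(p)=\{U\}$ on $\cP^*$, because two closed classes of $\Delta^*$ would stay closed under any deterministic choice of actions from $Y$. If $\cP$ has fixed support, then $\cU(p)$ is constant on $\cP^*$ and $\eps$ vanishes on $\cP$. In both cases, apply Proposition~\ref{prop:local}(b) with $\cK=\cP^*$.

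In general, first apply Proposition~\ref{prop:local}(a) with $\cK=\{p_0\}$. Any $p\in\cP^*$ near $p_0$ satisfies $H\ge W_T\ge c\eps T-C$ for all $T$, so $\eps(p)=0$. The classes of $\cU(p_0)$ remain communicating near $p_0$, and hence $\cU(p)=\cU(p_0)$. Thus $\cU(\cdot)$ is locally constant on $\cP^*$, and its finitely many level sets $\cK_\cU$ are compact. Apply Proposition~\ref{prop:local}(a) to each of them, obtaining neighborhoods $\cN_\cU$.

For $p\in\cP^*$, the partition is determined by the rows, indexed by $U$, of the transition matrix of $(\Delta^*,p)$. So the sets $\cK_\cU$ give disjoint compact sets of such matrices. After shrinking the $\cN_\cU$, an estimate of these rows to a fixed accuracy identifies which $\cN_\cU$ contains $p$. Choose $\eta$ with $\cP_\eta\subseteq\bigcup_\cU\cN_\cU$.

Let $M=\lceil T^{1/4}\rceil$. For each $x\in U$ in turn, make $M$ \emph{excursions}: transfer to $x$, and then follow $\Delta^*$ until the state returns to $x$, leaves $U$, or $M$ steps have passed. The first steps of these excursions are independent samples of row $x$. By Hoeffding's inequality, they identify $\cU$ except with probability $Ce^{-cM}\le C/T$. The duration $\theta$ of this stage satisfies $E\theta^2\le CM^4\le CT$. Afterwards, run the policy of Proposition~\ref{prop:local}(a) for the identified partition and the remaining horizon.

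Let $p\in\cN_\cU$, and use the notation of Section~\ref{sec:local} for $\cU$. An excursion fails to return to $x$ with probability at most $M\eps+Ce^{-cM}$. So the expected number of transfers of positive duration is at most $C(1+\eps M^2)$. On each excursion step, $r(X_t,A_t)+u(X_{t+1})-u(X_t)$ has conditional mean at least $g-\sigma-C\eps$, and this is at least $-C(\eps+\sigma)$ by Lemma~\ref{lem:key}. Telescoping $u$ between transfers, the stage has expected reward at least $-C-C(\eps+\sigma)\sqrt T$. Finally $E(\theta-T)_+\le E\theta^2/T\le C$. Altogether,
\[
W_T\ge c(\eps+\sigma^2)(T-C\sqrt T)-C(\eps+\sigma)\sqrt T-C,
\]
which is bounded below uniformly in $T$ and $p$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:regular}]
The upper bounds follow from weak duality and from \eqref{eq:upper} at a worst-case kernel.

For the lower bounds, take $\eta$ from Proposition~\ref{prop:near} and a large constant $b$. The policy begins with a \emph{trial}. It follows the deterministic stationary policies one after another, and drops each as soon as the sum of $r-\eta/2$ since that policy started falls below $-b$. If all have been dropped by some time $\theta<\infty$, it switches to the policy of Proposition~\ref{prop:near} for the remaining horizon. With $b'=|A|^{|S|}(b+1)$, every trajectory satisfies
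\begin{equation}\label{eq:trial}
\sum_{t<T\wedge\theta}r(X_t,A_t)\ge\frac\eta2\,(T\wedge\theta)-b' .
\end{equation}

\noindent\textbf{Case 1: $p\in\cP_\eta$.} By \eqref{eq:trial} and Proposition~\ref{prop:near}, $W_T\ge-b'-C$.

\noindent\textbf{Case 2: $\alpha_p>\eta$.} Under a policy that is greedy in \eqref{eq:bellman}, the process $\sum_{l<t}(r(X_l,A_l)-\alpha_p)+v_p(X_t)$ is a martingale with increments bounded by $H+1$. By Azuma's inequality, from any starting state this policy is ever dropped with probability at most
\[
\sum_{t\ge1}\exp\Big(-\frac{(b-H+\eta t/2)^2}{2t(H+1)^2}\Big).
\]
This is at most $\eta/4$ for large $b$, uniformly in $p$. Hence $P(\theta<\infty)\le\eta/4$, and \eqref{eq:trial} gives
\[
W_T\ge-b'+(1-\eta/4)\frac{\eta T}{2}-\frac{\eta T}{4}\ge-b' .
\]
The trial does not depend on $T$, so both (a) and (b) follow.
\end{proof}

\section{Necessity of the Restrictions}\label{sec:sharp}

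\begin{theorem}\label{thm:sharp}
Each of the following occurs for some ambiguity set satisfying Assumption~\ref{as:wc} and some initial state.
\begin{enumerate}
\item[(a)] $\cP$ is semi-algebraic, all policies induce irreducible chains, and for one reward the worst-case kernel is unique, yet $\UTV_{2n}\le-\sqrt n/100$ for all $n\ge1$.
\item[(b)] $\cP$ is unichain with fixed support, and for a set of rewards of positive measure, $\UTV_T\le-c\sqrt T/\log^4T$ for infinitely many $T$, with $c=c(r)>0$.
\item[(c)] $\cP$ is semi-algebraic, and for an open set of rewards, every policy has $\inf_T\inf_pW_T=-\infty$.
\end{enumerate}
\end{theorem}

The instance in (a) satisfies the hypotheses of \cite[Theorem 3]{WS26}, so those hypotheses do not imply a uniform bound. Part (b) shows that definability cannot be removed from Theorem~\ref{thm:main}. In (c), almost every reward in the open set has bounded $\UTV_T$, but the bound is attainable only with knowledge of $T$.

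\begin{proof}[Proof of (a) and (b)]
The states are $o,+,-$, and the initial state is $o$. At $o$, action $a\in\{1,2\}$ leads to $\pm$ with probability $\frac12\pm x_a$, where $x\in[-\frac14,\frac14]^2$ indexes the kernel. From $\pm$, both actions return to $o$. The best expected reward of a two-step cycle that starts with $a$ is $G_a(x)=h_a+\ell x_a$, where $h_1,h_2,\ell$ depend only on $r$. Thus $2\alpha_x=\max_aG_a(x)$.

By Pinsker's inequality, the laws of $n$ cycles under $x$ and $x'$ are within $2\sqrt n\|x-x'\|_\infty$ in total variation. So for $x,x'\in\cP$ and any convex combination $\bar x$ of them,
\begin{equation}\label{eq:two}
\frac{\UTV_{2n}}{n}\le\max_aG_a(\bar x)-2\alpha^*+2\sqrt n\,\|x-x'\|_\infty\,|G_1(x')-G_2(x')| .
\end{equation}

For (a), take $r(s,a)=\1\{s=+\}$ and $\cP=\{(t^2,-t),(-t,t^2):0\le t\le1/4\}$. The unique worst case is $t=0$. Apply \eqref{eq:two} to the two kernels with $t=1/(25\sqrt n)$ and their midpoint. The right side is at most $-3t/8+t/8=-1/(100\sqrt n)$.

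For (b), let $\cP$ consist of the segment $\{(t,-t):|t|\le1/8\}$ and the points
\[
(t,-t)-k^{-2}2^{-k}(1,1),\qquad k\ge4,\quad t\in2^{-k}\Z,\quad|t|\le1/8 .
\]
This set is compact. Consider the rewards for which $\ell>0$ and $t^*=(h_2-h_1)/(2\ell)$ lies in $[-\frac1{16},\frac1{16}]$, at distance at least $k^{-2}2^{-k}$ from $2^{-k}\Z$ for all $k\ge4$. Since $\sum_{k\ge4}2k^{-2}<1$ and $t^*$ is a nonconstant affine function of $r(o,1)$, these rewards have positive measure. For each of them, $(t^*,-t^*)$ is a worst-case kernel.

Apply \eqref{eq:two} to the two points of level $k$ adjacent to $t^*$, weighted so that their values of $t$ average to $t^*$. The right side is at most $\ell(-k^{-2}2^{-k}+4\sqrt n\,4^{-k})$. Taking $n=\lfloor4^k/(64k^4)\rfloor$ gives $\UTV_{2n}\le-c\sqrt n/k^4$ for large $k$, and $k$ is of order $\log n$.
\end{proof}

\begin{proof}[Proof of (c)]
Take two copies $i=1,2$ of the states $o_i,+_i,-_i$, with actions \emph{stay} and \emph{move} and initial state $o_1$. From $o_i$, both actions lead to $\pm_i$ with probability $\frac12\pm x_i$. From $\pm_i$, \emph{move} leads to $o_{3-i}$, while \emph{stay} leads to $o_{3-i}$ with probability $e_i$ and to $o_i$ otherwise. With $\rho=10^{-3}$, the ambiguity set is given by $|t|\le1/8$, $0\le e_i\le1/100$, and
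\[
x_1=t+w,\qquad x_2=-t+w,\qquad w=4|e_1-e_2|+12\rho(e_1+e_2).
\]
Let $r$ be within $\rho$ of $\1\{s\in\{+_1,+_2\}\}-\1\{a=\text{move}\}$ in the sup norm. A cycle in copy $i$ without moves has mean reward $G_i=h_i+\ell_ix_i$, where $|\ell_i-1|\le2\rho$. Each move costs between $1/2$ and $2$. Let $t^*$ solve $G_1=G_2=:G^*$ when $w=0$, and let $\lambda_i=\ell_{3-i}/(\ell_1+\ell_2)$.

We first check that $2\alpha^*=G^*$. For every kernel, $\lambda_1G_1+\lambda_2G_2\ge G^*+w/2$. A stationary policy can keep the proportions $\lambda$ with at most
\[
2|\lambda_1e_1-\lambda_2e_2|\le|e_1-e_2|+3\rho(e_1+e_2)=w/4
\]
moves per cycle. Hence $2\alpha_p\ge G^*$, with equality at $t=t^*$, $e_1=e_2=0$. If $N_i$ of the first $n$ cycles are spent in copy $i$ and $M$ moves are made, then
\begin{equation}\label{eq:cyc}
W_{2n}\le E\big[(G_1-G^*)N_1+(G_2-G^*)N_2-M/2\big].
\end{equation}

Suppose that some policy has $W_T\ge-C$ for all $p$ and $T$. Write $P_{e_1,e_2}$ for its law when $t=t^*$. By \eqref{eq:cyc}, under $P_{0,0}$ it almost surely makes finitely many moves, and so it settles in some copy $F$.

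Fix $k>0$, let $e=k/n$, and let $n\to\infty$ through multiples of $4$. Replacing $t^*$ by $t^*\pm n^{-3/4}$ changes the law of $n$ cycles by $o(1)$ in total variation. By \eqref{eq:cyc}, the perturbed laws satisfy $\pm n^{-3/4}E[\ell_1N_1-\ell_2N_2]\ge-C-O(k)$. It follows that $EN_1/n\to\lambda_1$ under both $P_{0,0}$ and $P_{0,e}$. In particular $P_{0,0}(F=1)=\lambda_1$.

The term $w=O(1/n)$ also changes these laws by only $o(1)$, so we ignore it in the following coupling. Attach to the $l$th cycle spent in copy $i$ an independent alarm of probability $e_i$, which turns a \emph{stay} into a change of copy. The $P_{0,e}$ trajectory then follows the $P_{0,0}$ trajectory until the first alarm in copy 2. The $P_{e,e}$ trajectory follows the $P_{0,e}$ trajectory until the first alarm in copy 1.

On $\{F=1\}$, the $P_{0,0}$ trajectory spends finitely many cycles in copy 2. On this event, therefore, the $P_{0,e}$ trajectory has $N_1/n\to1$ in probability. This already accounts for the limit $\lambda_1$, so $N_1/n\to0$ in probability on $\{F=2\}$. The first $an$ cycles in copy 1 contain an alarm with probability at most $ak$. Letting $a\downarrow0$ gives
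\[
\liminf_nP_{e,e}(N_1\le n/4)\ge\lambda_2>2/5 .
\]

Let $Z_2$ count the alarms in the first $3n/4$ cycles of copy 2, and $Z_1$ those in the first $n/4$ cycles of copy 1. Every alarm met in copy 2 causes a departure from copy 2, and each such departure is preceded by a departure from copy 1. Hence $M\ge Z_2-Z_1$ on $\{N_1\le n/4\}$. Under $P_{e,e}$, the variable $Z_2-Z_1$ has mean $k/2$ and variance at most $k$, so $EM\ge k/5-\sqrt k$ for large $n$. Under this kernel $G_i-G^*\le2w\le e/20$. Now \eqref{eq:cyc} gives $W_{2n}\le-k/20+\sqrt k/2$, a contradiction for large $k$.
\end{proof}

\appendix
\section{Proofs of Auxiliary Lemmas}

\subsection{Proof of Lemma~\ref{lem:marks}}\label{app:marks}

Let $F$ be a function of the state with stationary mean $\bar F$. By the Poisson equation, $\sum_{l<t}F(X_l)-t\bar F$ is a martingale with increments bounded by $C\|F\|_\infty$, plus a remainder bounded by $C\|F\|_\infty$. Taking $F$ to be the expected one-step reward proves the first claim.

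For the second, let $F(s)$ be the expected mark produced by one step from $s$, counting zero if there is no leak. Then $\|F\|_\infty\le L\eps$ and $\bar F=\sum_zf_i(z)b(z)$. Hence $E|\sum_{l<t}F(X_l)-t\bar F|\le CL\eps(1+\sqrt t)$. Also $\Sigma-\sum_{l<t}F(X_l)$ is a martingale with variance at most $L^2\eps t$. Adding the two bounds proves the claim. \qed

\subsection{Proof of Lemma~\ref{lem:pass}}\label{app:pass}

The pass leaves class $j$ only at a leak or when its quota is spent, and it always enters at $x_j$. So the steps charged to class $j$ form one run of station $j$, of length $t_j$. We may sample these runs in advance, together with the route and its outcome after each leak. The pass uses each sampled step and route exactly once. By Lemma~\ref{lem:marks}, their expected reward is $tg$ plus $t$ times the first term of \eqref{eq:Phi}, up to an error of $C(1+\sqrt{\eps t})$.

We next count the transfers that are not part of a route. Let $L_k$ be the number of leaks from class $k$, and $L'_k$ the number of routes that end at $x_k$. Let $\mathrm{in}_k$ and $\mathrm{out}_k$ count the transfers into and out of class $k$. The class is entered with quota remaining at least $L_k$ times, so at most $L'_k+\mathrm{in}_k-L_k$ routes find its quota spent. Hence
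\[
\mathrm{out}_k-\mathrm{in}_k\le1+|L'_k-L_k| .
\]
Order the classes by the time at which their quotas run out. Apart from the initial transfer, each transfer goes from an earlier class to a later one. Summing the last display over the classes before $k$ therefore gives $\mathrm{in}_k\le J+\sum_j|L'_j-L_j|$. So the transfers have expected total duration at most
\[
D\Big(J+\sum_kE|L'_k-L_k|\Big).
\]
Now $L'_k-L_k$ is a sum of marks, where a leak from class $j$ has mark $\1\{\text{its route ends at }x_k\}-\1\{k=j\}$. By Lemma~\ref{lem:marks}, the last display is at most $t$ times the penalty in \eqref{eq:Phi}, plus $C(1+\sqrt{\eps t})$. This proves the first claim.

For the second claim, note that $\Phi$ is determined by the finitely many numbers
\[
\lambda_jf_j(z)R(z,\omega)\qquad\text{and}\qquad\lambda_jf_j(z)\big(Q_k(z,\omega)-\1\{k=j\}\big),
\]
and is Lipschitz in them uniformly over plans. Estimate each number by $|\cR|/t$ times the sum of the corresponding observed quantity over the leaks of type $(j,z)$ at which $\omega$ was drawn. Route rewards have bounded second moments, so by Lemma~\ref{lem:marks} each estimate has mean absolute error at most $C(1+\sqrt{\eps t})/t$. Let $\hat\Phi$ be the resulting estimate of $\Phi$, and let $\hat\xi$ maximize it. Then $\Phi(\hat\xi)\ge\Phi^*-2\sup_\xi|\hat\Phi(\xi)-\Phi(\xi)|$, and the claim follows. \qed

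\end{document}
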